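# A Short Proof of Pure Timing Privacy in the Unbounded Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratliff and Vadhan [RV25] study programs whose output and runtime are jointly differentially private (JOT-DP). Their main result converts a pure JOT-DP program for datasets of bounded size into one for datasets of every size. The error is polynomially small on a RAM that knows its input length and can draw random integers, and it is an arbitrarily small constant in weaker models. Their proof uses a separate length estimator for each of these two guarantees, and a variant of one of them for machines that only toss coins.

We prove all of these cases with one five-line program.

1. The length estimator is a single noisy count that occasionally treats its input as empty. The error is at most the probability of doing so, and that probability is the only parameter that depends on the model.
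2. We obtain the full stated privacy guarantee, namely every $\varepsilon'>\varepsilon$. The original argument keeps a prefix of the dataset, which we show can double the privacy loss. A one-line randomized truncation avoids this.

## 1 Introduction

The time that a program takes can disclose a secret even when its output does not. This has long been exploited against cryptographic implementations [Koc96], and it also threatens differential privacy [DMNS06]: both query evaluation [HPN11] and noise sampling [JMRO22] are known to leak through the clock. The following definition treats the runtime as part of what is released.

**Definition 1.1** (Pure Joint Output/Timing Privacy [BDDNT23, RV24]). Let $\mathrm{out}(P(x))$ and $T_P(x)$ be the output and runtime of a randomized program $P$ on dataset $x$. We call $P$ *$\varepsilon$-JOT-DP* if, for all adjacent $x,x'$ and every set $S$,
$$\Pr[(\mathrm{out}(P(x)),T_P(x))\in S]\le e^{\varepsilon}\Pr[(\mathrm{out}(P(x')),T_P(x'))\in S].$$
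Datasets are finite sequences of records, and two are *adjacent* if they differ by one insertion or deletion. In the *upper-bounded* setting, the inequality is required only for datasets whose length is at most a public bound. In the *unbounded* setting, it is required for all datasets.

Given a public bound, one can usually hide the runtime by waiting for the worst case. In the unbounded setting there is no worst case to wait for. Ben Dov, David, Naor, and Tzalik [BDDNT23] gave a general but possibly inefficient solution in a model that charges only for coin tosses. Ratliff and Vadhan [RV25] then gave efficient reductions from the unbounded setting to the upper-bounded one. Subsequent work applies their reduction to sparse histograms [KLW25] and studies user-level privacy [GR26]. We know of no earlier simplification of its proof.

### 1.1 Limitations of the Prior Proof

The reductions of [RV25] privately estimate the input length, truncate the input, and call the upper-bounded program. Most of the work goes into the estimate.

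- For constant error, they run a doubling search. Each round has its own noisy count, privacy budget, and failure probability (their Lemmas 3.2 and 3.3 and Theorem 3.4).
- For polynomially small error, they toss coins of changing bias until one succeeds. This takes four estimates on ratios of products, followed by separate accuracy and runtime bounds (their Lemmas 4.2–4.4).
- For machines with only fair coins, they redo the doubling search with different noise (their Appendix A).

There is also a gap in the truncation step. The proof of their Lemma 3.2 asserts that keeping the first $m$ records preserves adjacency. But the length-two prefixes of $(a,b)$ and $(z,a,b)$ are $(a,b)$ and $(z,a)$, which are two operations apart. In general, therefore, the argument yields $\varepsilon'>2\varepsilon$ rather than the stated $\varepsilon'>\varepsilon$. Proposition A.1 shows that this loss is real, however the prefix length is chosen from the input length.

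### 1.2 Our Results

We call the RAM with access to its input length and to random integers the *full model*. Its weaker variants are the *restricted models* (Section 2).

**Theorem 3.4** (Pure JOT-DP in the Unbounded Setting). *Let $\varepsilon'>\varepsilon>0$, let $c\ge1$ be an integer, and let $\beta>0$. Suppose $P$ is $\varepsilon$-JOT-DP in the upper-bounded setting. Then there is a program $P'$ in the same model that is $\varepsilon'$-JOT-DP in the unbounded setting and satisfies, for every $x$ of length $n$,*
$$\big\|\mathrm{out}(P(x))-\mathrm{out}(P'(x))\big\|_{TV}<\begin{cases}\min\{\beta,(n+1)^{-c}\}&\text{in the full model,}\\ \beta&\text{in each restricted model.}\end{cases}$$
*The program $P'$ is explicit and calls $P$ once, on a truncation of $x$. With probability $1-e^{-\Omega(n)}$, both its additional runtime and the size bound that it gives to $P$ are $O(n+1)$.*

This covers Theorems 3.4, 4.5, and A.5 of [RV25]. Their Theorem 4.5 is printed with the hypothesis "$\varepsilon$-DP" and with $c$ quantified last. As in its proof, we assume that $P$ is JOT-DP and fix $c$ first.

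By a *truncation* we mean a subsequence of the first $u$ records, where $u$ is the bound given to $P$. Proposition A.1 explains why we do not insist on a prefix, and Remark 3.5 gives the prefix version. The proof of the theorem uses no outside results.

### 1.3 Techniques

We keep the outline of [RV25], which is to estimate, truncate, and run, and we replace its first two steps.

To hide the time spent on an estimate $m$, it suffices to compute it in $O(m+1)$ steps and then pad. So we let $N$ be the input length plus a constant, add two-sided geometric noise $Z$ to $3N$, and set
$$m=\max\{N,\,3N+Z\}.$$
This estimate is never too small, and it leaves enough time to read the whole input. It is private except at the cutoff $N$.

To cover the cutoff, we use $N=0$ with a small probability $\gamma$. The cutoff is at distance $2N$ from the center of the ordinary run, but at distance only $N$ from the center of the run with $N=0$. Hence the second run is exponentially more likely to land there, even after its probability is multiplied by an inverse polynomial $\gamma$. That comparison is the privacy proof, and accuracy needs no tail bound.

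For truncation, we keep each record independently. The probability of keeping it falls by a small constant whenever the input length doubles beyond $m$. It therefore reaches zero at length $O(m)$, while one insertion barely changes the treatment of the other records.

Several ingredients are borrowed. Mixing in a fixed distribution to obtain pure privacy is a known device, used for finite ranges by Balcer and Vadhan [BV19]. Here the range is infinite and the mixing weight may depend on $n$. That a long input must sometimes be handled like the empty one is the idea behind the lower bound of [RV25], which we turn into an algorithm. Our noise is their dyadic variant of the geometric mechanism [GRS12]. The one-record calculation in Lemma 3.3 is the usual one for amplification by subsampling (see [BBG18]). A similar factor of two between fixed-size and independent sampling appears in [LRKS24].

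## 2 Preliminaries

**Models of Computation.** We use the models of [RV25]. A RAM stores natural numbers and performs arithmetic, memory accesses, and branches at unit cost. A record occupies $O(1)$ cells. In the *full model*, the variable $\mathtt{input\_len}$ holds $|x|$, and the instruction $\mathtt{RAND}(v)$ returns a uniform element of $\{0,\dots,v\}$.

In a *restricted model*, a delimiter at the end of the input replaces $\mathtt{input\_len}$, or fair coins replace $\mathtt{RAND}$, or both. This includes the model of [BDDNT23], where runtime means the number of coin tosses. As in [RV25], we consider programs whose joint output and runtime distribution does not depend on the execution environment, so we omit environments from the notation.

**Upper-Bounded Programs.** We write $P^u$ for $P$ run with public bound $u\ge0$. The hypothesis on $P$ is that every $P^u$ is $\varepsilon$-JOT-DP on datasets of length at most $u$.

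The notation $\mathrm{out}(P(x))$ presumes that the output distribution is the same for all $u\ge|x|$. If it is not, our proof still shows that, except with the stated error probability, $P'$ runs $P^u$ on all of $x$ for a random $u\ge|x|$.

**Padding.** Suppose a computation produces a number $m$ and always takes fewer than $A(m+1)$ steps, for a constant $A$. Then it can be made to take exactly $Bm+B'$ steps, for constants $B,B'\ge1$. To do so, replace each instruction by a block of fixed length that also increments a counter. At the end, run idle blocks of that length until the counter reaches $A(m+1)$. If runtime means coin tosses, count those instead and toss spare coins.

**Closeness.** For $a,b\ge0$, write $a\approx_\lambda b$ if $a\le e^\lambda b$ and $b\le e^\lambda a$. This relation is preserved by sums. The subscripts add when we multiply or chain such relations.

**The Noise.** Let $p=2^{-k}$ for an integer $k\ge 1$, and put $q=1-p$ and $\eta=\ln(1/q)$. Note that $1+p\le e^\eta$. Let $G$ count the failures before the first success in trials with success probability $p$, each of which uses $k$ fair coins. Let $Z$ be $-G$ or $1+G$, according to one more fair coin. Since $\Pr[G=i]=pq^i$, for all integers $z$ and $t\ge0$ we have
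$$\Pr[Z=z]\approx_\eta\Pr[Z=z+1],\qquad \Pr[Z=t]\ge\frac{pq^t}{2},\qquad \Pr[Z\le-t]=\Pr[Z>t]=\frac{q^t}{2}.\tag{1}$$

## 3 Pure Timing-Private Programs in Every Model

Choose $p$ small enough that $5\eta\le\varepsilon'-\varepsilon$, and choose a power of two $L\ge2(e^\varepsilon-1)/\eta$. For a power of two $K>\max\{1,1/\beta\}$, define
$$\gamma_n=\begin{cases}(n+K)^{-c}&\text{in the full model,}\\ K^{-c}&\text{in a restricted model.}\end{cases}$$
Take $K$ large enough that, for all $n\ge0$ and $N\ge K$,
$$\gamma_n\approx_\eta\gamma_{n+1},\qquad 1-\gamma_n\approx_\eta1-\gamma_{n+1},\qquad (N+1)^c\,q^{N-2}\le p^2.\tag{2}$$
This is possible because $1\le\gamma_n/\gamma_{n+1}\le(1+1/K)^c$, $\gamma_n\le1/K$, and $q<1$. Implicit constants below may depend on these parameters.

---

**Program 1.** The Conversion $P'$

**Input:** A dataset $x=(x_1,\dots,x_n)$.

1. With probability $\gamma_n$, set $N=0$. Otherwise, set $N=n+K$.
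2. Set $m=\max\{N,\,3N+Z\}$ and $u=2^Lm$.
3. For each $i$, draw a fresh uniform $j\in\{1,\dots,L\}$, and keep $x_i$ if $n+i\le2^jm$. Let $\hat x$ be the subsequence of kept records.
4. Pad the time spent so far to exactly $\tau(m)=Bm+B'$.
5. Return the output of $P^u(\hat x)$.

---

Every kept record has index at most $u$, so the call in line 5 is legal. We first check that the padding in line 4 is possible.

**Lemma 3.1.** *In every model, lines 1–3 can be implemented so that they always take $O(m+1)$ steps.*

*Proof.* In the full model, line 1 tests whether $c$ calls to $\mathtt{RAND}(n+K-1)$ all return zero. In a restricted model it tests $c\log_2K$ fair coins, which requires no knowledge of $n$. We count the records only in the branch $N=n+K$, where $n\le m$.

In line 2, toss the sign of $Z$ first. If $Z=1+G$, the number of trials is $1+G\le m$. If $Z=-G$, stop after at most $2N\le2m$ trials, since $G\ge2N$ already determines that $m=N$.

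In line 3, scan at most $u$ records. If $n\ge u$, nothing is kept. Otherwise we now know $n$, and each of the $n<u$ records costs $\log_2L$ coins and $O(1)$ steps. Move the kept records forward in place, and reset the length or delimiter. ∎

Let $\mu_n(m)$ be the probability that line 2 produces $m$ on an input of length $n$.

**Lemma 3.2** (The Estimate Is Private). *For all $n,m\ge0$, we have $\mu_n(m)\approx_{4\eta}\mu_{n+1}(m)$.*

*Proof.* Let $f_v$ be the mass function of $\max\{v,3v+Z\}$, and put $N=n+K$. Then
$$\mu_n=(1-\gamma_n)f_N+\gamma_nf_0,\qquad \mu_{n+1}=(1-\gamma_{n+1})f_{N+1}+\gamma_{n+1}f_0.$$

If $m>N+1$, then (1) gives
$$f_N(m)=\Pr[Z=m-3N]\approx_{3\eta}\Pr[Z=m-3N-3]=f_{N+1}(m),$$
and the claim follows term by term from (2).

If $m\le N+1$, then in both mixtures the first term is at most $\Pr[3N+Z\le N+1]=q^{2N-1}/2$. The second term is at least $(N+1)^{-c}pq^{N+1}/2$. By (2), the first term is at most $p$ times the second. Therefore
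$$\mu_n(m)\approx_\eta\gamma_nf_0(m)\approx_\eta\gamma_{n+1}f_0(m)\approx_\eta\mu_{n+1}(m).\qquad∎$$

The next lemma is needed only to avoid the factor of two described in Section 1.1.

**Lemma 3.3** (The Truncation Preserves Privacy). *Fix $m$, and let $u=2^Lm$. Let $F$ be a nonnegative function on datasets of length at most $u$, with $F(z)\approx_\varepsilon F(z')$ whenever $z,z'$ are adjacent. Then for adjacent $x,x'$ of any length, the truncations in line 3 satisfy $\mathbb E F(\hat x)\approx_{\varepsilon+\eta}\mathbb E F(\hat x')$.*

*Proof.* Let $x$ have length $n$, and let $x'$ be $x$ with one record inserted. If $n\ge u$, both truncations are empty. Otherwise $F$ is defined on every subsequence of $x'$. Both $\hat x$ and $\hat x'$ arise by keeping the records of $x'$ independently, where $\hat x$ keeps the inserted record with probability zero. We pass from one to the other by changing one probability at a time.

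As a function of the probability $r$ of keeping a given record, the expectation of $F$ is $(1-r)a+rb$. Here $a$ and $b$ are the expectations with that record dropped and kept, so $a\approx_\varepsilon b$. Changing $r$ by an amount $\delta\ge0$, up or down, changes the expectation by
$$\delta|a-b|\le\delta(e^\varepsilon-1)\min\{a,b\}.$$
Thus the old and new expectations are within a factor $1+\delta(e^\varepsilon-1)$ of each other. For the inserted record, this factor is at most $e^\varepsilon$.

For the other records, let $g(s)=\Pr_j[s\le2^jm]$, which is nonincreasing in $s$. The probability of keeping $x_i$ changes from $g(n+i)$ to either $g(n+i+1)$ or $g(n+i+2)$. These changes sum to at most
$$\sum_{i=1}^n\big(g(n+i)-g(n+i+2)\big)\le2\big(g(n+1)-g(2n+2)\big)\le\frac2L.$$
The first inequality follows by telescoping. The second holds because at most one $j$ satisfies $n+1\le2^jm<2(n+1)$. Together these records contribute a factor of at most $\exp(2(e^\varepsilon-1)/L)\le e^\eta$. ∎

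**Theorem 3.4** (Restated). *Program 1 is $\varepsilon'$-JOT-DP in the unbounded setting. On inputs of length $n$, its output is within total variation distance $\gamma_n$ of the output of $P$. Both $\tau(m)$ and $u$ are $O(n+1)$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* **Privacy.** Fix a set $S$ of output/runtime pairs. For each $m$, with $u=2^Lm$, let
$$F_m(z)=\Pr\big[\big(\mathrm{out}(P^u(z)),\ \tau(m)+T_{P^u}(z)\big)\in S\big].$$
Since $P^u$ is $\varepsilon$-JOT-DP, $F_m$ satisfies the hypothesis of Lemma 3.3. Conditioning on $m$ gives
$$\Pr\big[(\mathrm{out}(P'(x)),T_{P'}(x))\in S\big]=\sum_m\mu_{|x|}(m)\cdot\mathbb E[F_m(\hat x)\mid m].$$
By Lemmas 3.2 and 3.3, passing to an adjacent dataset changes each term by a factor of at most $e^{\varepsilon+5\eta}\le e^{\varepsilon'}$.

**Accuracy.** With probability $1-\gamma_n$, line 1 sets $N=n+K$. Then $m\ge n$, so $n+i\le2m$ for every $i$, and $\hat x=x$. The distance is therefore at most $\gamma_n$. By the choice of $K$, this is below the bounds stated in Section 1.2.

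**Runtime.** In either branch, $m\le4(n+K)$ unless $Z>n+K$. By (1), the latter event has probability $q^{n+K}/2$. ∎

**Remark 3.5** (Prefix Truncation). One may instead set $u=m$ and let $\hat x$ be the first $m$ records, as in [RV25]. Adjacent datasets have prefixes at most two operations apart, so Lemmas 3.1 and 3.2 alone give the theorem for every $\varepsilon'>2\varepsilon$. They give it for every $\varepsilon'>\varepsilon$ if $P^m$ also satisfies the $\varepsilon$-privacy inequality on such pairs of prefixes. This version avoids the constant $2^L$, which is large when $\varepsilon'-\varepsilon$ is small compared with $e^\varepsilon-1$.

## 4 A Matching Lower Bound

For completeness, we show that the error rates in Theorem 3.4 cannot be improved. The argument is that of [RV25, Theorem 4.1], shortened by following a single execution.

**Theorem 4.1** (Ratliff and Vadhan). *Let $Q$ be pure JOT-DP in the unbounded setting. There is a fixed output $y_0$ that $Q$ returns, on $n$ copies of a fixed record, with probability at least $(n+2)^{-O(1)}$ in the full model and $\Omega(1)$ in each restricted model.*

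*Proof.* Choose an output/runtime pair $(y_0,t)$ that has positive probability on the empty dataset. By pure privacy, it has positive probability on every dataset. So on our input, some execution with runtime $t$ returns $y_0$.

With fair coins, this execution has probability at least $2^{-t}$. With $\mathtt{RAND}$, place the input at address zero and clear the unused memory. Let $V\ge2$ bound all initial values and program constants. We may take $V=n+O(1)$ if $\mathtt{input\_len}$ is provided, and $V=O(1)$ otherwise. Each instruction at most squares this bound, so the execution has probability at least $(V^{2^t}+1)^{-t}$. ∎

In particular, a program that estimates $n$ errs by at least $n-y_0$ with this probability. An ordinary noisy count returns $y_0$ with probability $e^{-\Omega(n)}$. Hence no general conversion has superpolynomially small error in the full model, or vanishing error in a restricted model.

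## A Appendix

We show that prefixes cannot give the guarantee $\varepsilon'>\varepsilon$. This is not used in the proof of Theorem 3.4.

Call $P'$ a *prefix conversion* of $P$ if it behaves as follows. It draws a triple $(u,\ell,d)$ with $\ell\le\min\{u,n\}$, from a distribution that depends only on $n=|x|$. It spends $d$ steps of its own and returns the output of $P^u(x_1,\dots,x_\ell)$. The conversions of [RV25] all have this form.

**Proposition A.1** (Prefixes Lose a Factor of Two). *For $\varepsilon=\ln2$, there is an $\varepsilon$-JOT-DP program $P$ in the upper-bounded setting with the following property. If a prefix conversion $P'$ of $P$ is $\varepsilon'$-JOT-DP for some $\varepsilon'<2\varepsilon$, then on the all-ones dataset $1^n$,*
$$\big\|\mathrm{out}(P(1^n))-\mathrm{out}(P'(1^n))\big\|_{TV}\longrightarrow1\qquad\text{as }n\to\infty.$$

*Proof.* Let records lie in $\{-1,1\}$, and let $P^u(z)$ output $y=\sum_iz_i+Z$, with $p=1/2$. The output is $\varepsilon$-DP by (1). Since $|Z|\le u+|y|$, we can pad the runtime to exactly $B(u+|y|)+B'$. For each $u$ this is a function of the output, so $P^u$ is $\varepsilon$-JOT-DP.

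Fix an integer $t\ge0$. Let $W$ be the event $d+Bu\le t$, which implies $\ell\le t$. On inputs of length $n$, define
$$a_n=\mathbb E[2^\ell\,\mathbf 1_W]\le2^t.$$
Consider the observable event that $P'$ outputs $t+1$ within time $t+B(t+1)+B'$. It occurs exactly when $W$ holds and the output is $t+1$.

A prefix with sum $s\le t$ gives this output with probability $2^{s-t-2}$. On $1^n$ we have $s=\ell$, so the event has probability $2^{-t-2}a_n$. On the adjacent dataset $(-1,1^n)$ we have $s=\ell-2$ unless $\ell=0$, so it has probability at most $2^{-t-2}(1+a_{n+1}/4)$. Privacy therefore gives
$$a_n\le e^{\varepsilon'}(1+a_{n+1}/4).$$
Take the supremum over $n$, which is finite. Since $e^{\varepsilon'}<4$, we get $a_n\le C$ for the constant $C=e^{\varepsilon'}/(1-e^{\varepsilon'}/4)$.

This constant does not depend on $t$, so letting $t\to\infty$ shows that $\mathbb E[2^\ell]\le C$ for every $n$. On $1^n$, the output $\ell+Z$ of $P'$ is thus below $n/2$ with probability tending to one. The output $n+Z$ of $P$ is above $n/2$ with probability tending to one. ∎
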